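# Moving Target Defense with Many Adaptive Aspects: Sharp Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Moving target defense protects a system by repeatedly changing several of its components. The number of configurations is exponential in the number of components, and the known algorithms for the Markov Stackelberg model of this defense enumerate all of them. We determine how well the model can be solved in polynomial time when the migration cost is a fixed updating cost plus one metric per component. If the defender chooses both where and when to move, the approximation threshold is exactly $2$ for every fixed number of attacker types. Strategies that ignore the current configuration reach it. If the defending period is fixed and the game is zero-sum, the threshold is exactly $e/(e-1)$, and independent Markov chains reach it. Both lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

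## 1 Introduction

In moving target defense (MTD), a defender keeps changing a system so that an attacker's knowledge of it expires. She can change many *adaptive aspects*, such as addresses, operating systems and databases. The attacker needs to break only one of them.

Each change has a cost that depends on the configurations before and after it. The Bayesian Stackelberg game (BSG) model of Sengupta et al. [18] draws every configuration from one fixed distribution. Li, Shen and Zheng [13] introduced a Markov Stackelberg game (MSG) in which the current configuration determines both the distribution of the next one and the time until the following move. They solved it by value iteration and found that it outperforms BSG on a system with four configurations.

Two questions follow. Can the MSG be solved for a system with many aspects? How much of its advantage over BSG can an efficient algorithm secure? Forty aspects with two options each already give about $10^{12}$ states. The problem also does not separate by aspect. The loss in a period is set by the most exposed aspect, so the defender gains by making her aspects exposed at the same times.

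**Our contributions.** We answer both questions for additive metric migration costs. Each algorithm below runs in time polynomial in the aspect-by-aspect description of the game.

| Setting | Algorithm | Strategy returned | Hardness |
|---|---|---|---|
| Fixed period, zero-sum | $\frac{e}{e-1}+\epsilon$ (Theorem 1) | independent Markov chains | $\frac{e}{e-1}-\epsilon$ (Theorem 3) |
| Variable period, general-sum, fixed number of types | $2+\epsilon$ (Theorem 2) | state-independent | $2-\epsilon$ (Theorem 3) |

The hardness results assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$ and hold for a single zero-sum attacker.

With a fixed period, Markov strategies therefore improve the guarantee from $2$, the best possible for BSG strategies, to about $1.582$. In the full spatial-temporal model they can halve the defender's cost, yet no efficient algorithm has a better worst-case ratio than one that returns BSG strategies.

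## 2 Related Work

The MSG of [13] builds on the Markov model of Feng et al. [8] and the timing model of Li and Zheng [14]. A zero-sum precursor is the traveling inspector model [9]. Tsodikovich, Venel and Zseleva [19] bound the difference between the values of state-independent and stationary strategies in zero-sum games with switching costs. Finding the best state-independent strategy is NP-hard [15]. All of these works list the configurations explicitly.

Bose, Paruchuri and Kumar [3] exploit the product structure by applying approximate linear programming to a factored Markov decision process with a learned attacker model. We know of no earlier constant-factor algorithm for the MSG that is polynomial in the number of aspects, and of no earlier approximation threshold for it.

Our algorithms use several standard ideas. Enumerating the attacker's responses comes from Conitzer and Sandholm [6]. Treating targets separately is common in one-shot security games, as in [12]. The factor $2$ comes from the folklore comparison of a distribution with a center in a metric space. The integral that produces $e/(e-1)$ is familiar from online algorithms [11].

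Our lower bound starts from Label Cover [2, 17] and uses the same complexity assumption as Feige [7]. It unrolls the sum-check protocol [16] into a graph. Related uses of algebraic protocols appear in streaming verification [5] and in hardness of approximation [1]. Encoding symbols by waves of very different lengths is an idea from deletion codes [4].

## 3 Model

This section restates the game of [13] with an input that describes each aspect separately.

### 3.1 System Configuration

There are $D$ aspects. Aspect $k$ has a finite set $\Phi_k$ of sub-configurations. A configuration is any $i=(i_1,\dots,i_D)$ in $S=\Phi_1\times\dots\times\Phi_D$.

### 3.2 The Attacker

The attacker has type $l\in L$ with probability $\pi_l$ and then chooses from a nonempty set $A_l$ of attacks. An attack $a$ targets one aspect $k(a)$. Its attacking time $\xi_{a,\phi}$, reward rate $R^l_{a,\phi}$ and loss rate $C^l_{a,\phi}$ depend only on the sub-configuration $\phi$ of that aspect. Over a period of length $\tau$, his reward and the defender's loss are
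$$R^l_a(\phi,\tau)=R^l_{a,\phi}\,\mathbb E(\tau-\xi_{a,\phi})^+,\qquad C^l_a(\phi,\tau)=C^l_{a,\phi}\,\mathbb E(\tau-\xi_{a,\phi})^+ .$$
We call the game *zero-sum* if there is one type and $R=C$.

### 3.3 The Defender

A migration from $i$ to $j$ costs
$$m_{ij}=m_0+\sum_{k=1}^D m_k(i_k,j_k),$$
where $m_0>0$ is the updating cost. Defending periods come from a finite set $\mathcal T$ of positive numbers, as in the discretization of [13]. A stationary strategy assigns to each $i\in S$ a distribution $\mathbf p_i=(p_{ij})_{j\in S}$ for the next configuration and a length $\tau_i\in\mathcal T$ for the next period. It may correlate the aspects arbitrarily.

### 3.4 Markov Stackelberg Game

The attacker knows the strategy and the previous configuration $i$. Type $l$ picks an attack $a^l$ that maximizes $\sum_j p_{ij}R^l_a(j_{k(a)},\tau_i)$, breaking ties in the defender's favor. Her expected attack loss and migration cost are
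$$\lambda(i)=\sum_l\pi_l\sum_j p_{ij}\,C^l_{a^l}(j_{k(a^l)},\tau_i),\qquad \mu(i)=\sum_j p_{ij}m_{ij}.$$
She can enter any recurrent class in one move, so we let her also choose a stationary distribution $\nu$ of her chain. Her average cost is
$$z=\frac{\sum_i\nu_i\,(\lambda(i)+\mu(i))}{\sum_i\nu_i\tau_i},$$
and $\mathrm{OPT}$ is the infimum of $z$.

The input consists of $\pi$, $\mathcal T$, $m_0$ and the tables $m_k$, $R^l_a$, $C^l_a$, all nonnegative and rational. A *$\rho$-approximation algorithm* outputs a number between $\mathrm{OPT}$ and $\rho\cdot\mathrm{OPT}$. Our algorithms also output a strategy whose cost is at most that number.

### 3.5 MSG versus BSG

A *BSG strategy* is one in which $\mathbf p_i$ and $\tau_i$ do not depend on $i$. Such strategies can lose a factor approaching $2$, even with metric costs and a fixed period.

**Example 1.** Let $D=1$, $\mathcal T=\{1\}$ and $\Phi_1=\{1,\dots,K\}^2$. Distinct pairs $y,y'$ are at distance $1$ if $y_2'=y_1$ or $y_2=y_1'$, and at distance $2$ otherwise. A zero-sum attacker guesses the first coordinate and gains $6$ if he is right.

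Moving from $(y_1,y_2)$ to $(y_0,y_1)$ with $y_0$ uniform costs at most $m_0+1+6/K$. Now take a BSG strategy whose likeliest first coordinate has probability $\beta$. Two independent draws are at distance $2$ with probability at least $1-3\beta$. Its cost is therefore at least $6\beta+2(1-3\beta)=2$.

## 4 Near-Optimal Moving Target Defense

This section gives the two algorithms. Both fix the attacker's reward and then solve a small linear program for each aspect.

### 4.1 Assumptions

**Assumption 1.** Each $m_k$ vanishes on the diagonal and satisfies the triangle inequality.

**Assumption 2.** Each $m_k$ is symmetric.

The triangle inequality holds when a migration may be carried out as a sequence of smaller ones. Additivity and these assumptions restrict the model of [13], which allows an arbitrary $|S|\times|S|$ cost matrix.

Fix $\epsilon\in(0,1)$. Let $x_{\max}$ be the largest entry of the loss tables plus the largest entry of the tables $m_k$. Let $\Gamma$ consist of the numbers $(1+\epsilon)^j\epsilon m_0/D$ for $j=0,1,\dots$, up to the first one above $x_{\max}$. This grid has polynomial size, and every $x\in[0,x_{\max}]$ has a $\gamma\in\Gamma$ with
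$$x\le\gamma\le(1+\epsilon)x+\epsilon m_0/D. \tag{1}$$

### 4.2 Spatial Decision

Suppose the game is zero-sum and $\mathcal T=\{1\}$. Any other fixed period only rescales $z$. For a threshold $\theta$, let $M_k(\theta)$ be the value of the following linear program over probability distributions $y$ on $\Phi_k^2$, or $\infty$ if it is infeasible:
$$\begin{aligned}\min\ &\sum_{\phi,\psi}y_{\phi\psi}\,m_k(\phi,\psi)\\ \text{s.t. }&\sum_\psi y_{\phi\psi}=\sum_\psi y_{\psi\phi}&&\text{for all }\phi,\\ &\sum_\psi y_{\phi\psi}\,(C_a(\psi,1)-\theta)\le0&&\text{for all }\phi\text{ and all }a\text{ with }k(a)=k.\end{aligned}$$

**Algorithm 1.** Minimize $m_0+\theta+\sum_kM_k(\theta)$ over $\theta\in\Gamma$ and output the minimum. Run the aspects independently, each as the stationary Markov chain whose consecutive states have the joint law $y$ found for it.

No attack has expected loss above $\theta$ in any state that this strategy visits. Its cost is therefore at most the output.

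**Theorem 1.** *Under Assumption 1, Algorithm 1 is a $(1+\epsilon)\frac{e}{e-1}$-approximation for zero-sum games with a fixed period. It runs in time polynomial in the input size and $1/\epsilon$.*

The proof deletes the periods in which a given strategy is too exposed. Fix any strategy. Let $F(\theta)=\nu\{i:\lambda(i)\le\theta\}$, and let $\mu_k$ be the expected value of $m_k$ per period.

**Lemma 1.** *If $F(\theta)>0$, then $M_k(\theta)\le\mu_k/F(\theta)$.*

*Proof.* Let $(X_t)_{t\in\mathbb Z}$ be the stationary chain, with $k$th coordinate $X^k_t$. Call $t$ *safe* if $\lambda(X_{t-1})\le\theta$. Condition on $0$ being safe, and let $\sigma\ge1$ be the next safe time. By the standard facts on first returns of a stationary sequence [10], $\sigma$ is finite, $X_\sigma$ has the same law as $X_0$, and
$$\mathbb E\sum_{t=1}^{\sigma}m_k(X^k_{t-1},X^k_t)\le\mu_k/F(\theta).$$

Let $y$ be the law of $(X_0^k,X_\sigma^k)$. Its two marginals agree. By the triangle inequality, its cost is at most $\mu_k/F(\theta)$. Finally, $\sigma-1$ is a stopping time. Given the history up to that time, $X_\sigma$ is drawn from a row $\mathbf p_i$ with $\lambda(i)\le\theta$. Hence $y$ satisfies the attack constraints. ∎

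*Proof of Theorem 1.* Put $\bar\mu=\sum_k\mu_k$ and $\rho=\inf\{\theta+\bar\mu/F(\theta):F(\theta)>0\}$, so that $\rho\ge\bar\mu$. Each $M_k$ is nonincreasing. By Lemma 1 and (1), the output is at most $(1+\epsilon)(m_0+\rho)$.

For $0\le\theta<\rho$ we have $F(\theta)\le\bar\mu/(\rho-\theta)$. Thus
$$z-m_0=\bar\mu+\int_0^\infty(1-F(\theta))\,d\theta\ \ge\ \bar\mu+\int_0^{\rho-\bar\mu}\Big(1-\frac{\bar\mu}{\rho-\theta}\Big)d\theta=\rho-\bar\mu\ln\frac{\rho}{\bar\mu}.$$
The last term is read as zero if $\bar\mu=0$, and it never exceeds $\rho/e$. Hence $m_0+\rho\le\frac{e}{e-1}z$ for every strategy. The algorithm solves $D|\Gamma|$ linear programs of polynomial size. ∎

### 4.3 Joint Spatial-Temporal Decision

We now allow any $\mathcal T$, several types and general-sum payoffs. Fix $\tau\in\mathcal T$ and responses $(a^l)_{l\in L}$. Let $v$ range over $[0,R_{\max}]^L$, where $R_{\max}$ is the largest reward entry. For $\phi\in\Phi_k$, let $f_{k,\phi}(v)$ be the value of the following program over distributions $p$ on $\Phi_k$:
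$$\begin{aligned}\min\ &\sum_\psi p_\psi\Big(m_k(\phi,\psi)+\sum_{l:\,k(a^l)=k}\pi_l\,C^l_{a^l}(\psi,\tau)\Big)\\ \text{s.t. }&\sum_\psi p_\psi R^l_a(\psi,\tau)\le v_l\quad\text{for all }l\text{ and }a\in A_l\text{ with }k(a)=k,\\ &\text{with equality when }a=a^l.\end{aligned}$$
An infeasible program has value $\infty$. The set $V(k,\phi,\gamma)=\{v:f_{k,\phi}(v)\le\gamma\}$ is the projection of an explicitly given polytope.

**Algorithm 2.** For every $\tau$, every $(a^l)_l$, and every collection of at most $|L|$ sets $V(k,\phi,\gamma)$ with $\gamma\in\Gamma$ and nonempty intersection:

1. Find the lexicographically smallest point $v$ of the intersection by linear programming.
2. Compute $\big(m_0+2\sum_k\min_\phi f_{k,\phi}(v)\big)/\tau$.

Output the smallest number found. The corresponding strategy always uses period $\tau$ and draws each aspect independently from its minimizing $p$.

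**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 is a $2(1+\epsilon)$-approximation and returns a BSG strategy. For fixed $|L|$, it runs in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Under the returned strategy each $a^l$ is a best response, and tie-breaking can only lower the loss. If $\psi,\psi'$ are independent draws from $p$, then $\mathbb E\,m_k(\psi,\psi')\le2\,\mathbb E\,m_k(\phi,\psi)$. So the strategy costs at most the output.

Now take any strategy of cost $z$. Some state $i$ has $\lambda(i)+\mu(i)\le z\tau_i$. Let $\tau=\tau_i$, let $(a^l)_l$ be the responses at $i$, and let $v$ list their rewards. The $k$th marginal of $\mathbf p_i$ is feasible for $f_{k,i_k}(v)$, so
$$m_0+\sum_kf_{k,i_k}(v)\le z\tau .$$
Round each $f_{k,i_k}(v)$ up to $\gamma_k\in\Gamma$ by (1). The $D$ compact convex sets $V(k,i_k,\gamma_k)$ all contain $v$. Let $v^\circ$ be the lexicographically smallest point of their intersection.

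The points lexicographically below $v^\circ$ form a convex set that misses this intersection. By Helly's theorem in $\mathbb R^{L}$, it already misses the intersection of at most $|L|$ of the sets. Hence the algorithm examines $v^\circ$, and its output is at most
$$\Big(m_0+2\sum_k\gamma_k\Big)\Big/\tau\le2(1+\epsilon)z.$$
For fixed $|L|$, polynomially many candidates are examined. ∎

## 5 Hardness of Approximation

This section shows that neither constant can be improved.

**Theorem 3.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. For zero-sum games that satisfy Assumptions 1 and 2:*

1. *with $\mathcal T=\{1\}$, no polynomial-time algorithm achieves a constant ratio below $e/(e-1)$;*
2. *with $\mathcal T\subset[1/3,1]$, no polynomial-time algorithm achieves a constant ratio below $2$.*

One construction proves both parts. Each aspect moves around a ring. As in Example 1, moving forward is half as expensive as drawing a fresh sub-configuration in place. To benefit from this, the period length minus the attack loss must follow a profile written along the aspect's route. That quantity is shared by all aspects. The profiles available to an aspect encode one constraint of a Label Cover instance. If the instance is satisfiable, one profile serves every aspect. If it is far from satisfiable, every profile is almost useless to almost all aspects.

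### 5.1 Tools

Fix $\epsilon\le1/100$ with $1/\epsilon$ an integer, and put $\delta=\epsilon^7$. The notation $O(\epsilon)$ hides only absolute constants.

A Label Cover instance is a bipartite multigraph on a vertex set $U$, with a nonempty relation $\Pi_k\subseteq\Sigma^2$ for each edge $k=(u,v)$. We call these edges *constraints*. By the PCP theorem and parallel repetition [2, 17], there is a finite alphabet $\Sigma$, depending on $\epsilon$, for which it is NP-hard to distinguish two cases:

- **Yes:** some labeling $U\to\Sigma$ satisfies every constraint.
- **No:** every labeling satisfies at most an $\epsilon^{12}$ fraction of the constraints.

We also use a standard bound on list sizes.

**Lemma 2.** *Let $C$ be a positive integer with $\delta\le\epsilon^2/(4C)$, and let $Z$ be a set with $|Z|\le CW$. Consider a family of sets whose pairwise intersections have size at most $\delta W$. Fewer than $2C/\epsilon$ of them contain $\epsilon W$ or more elements of $Z$.*

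*Proof.* If $j=2C/\epsilon$ of them did, inclusion–exclusion would give $|Z|\ge j\epsilon W-j^2\delta W/2\ge3CW/2$. ∎

### 5.2 The Construction

**Levels.** Choose a rational $\alpha\in[1/e-\epsilon,1/e)$. Level $j\in\{1,\dots,N\}$ has *capacity* $\kappa_j=\min\{1,\alpha N/j\}$. As $N$ grows, the mean capacity $\bar\kappa$ tends to $\alpha(1+\ln(1/\alpha))>2\alpha$. Fix $N\ge3/\epsilon$ with $\bar\kappa\ge2\alpha$. Then $\kappa_1=1$, all capacities lie in $[1/3,1]$, consecutive capacities differ by at most $\epsilon$, and
$$g\cdot\frac{|\{j:\kappa_j\ge g\}|}{N}\le\alpha\le\frac{\bar\kappa}{2}\qquad\text{for every real }g. \tag{2}$$

**Tags and scales.** Identify $U$ with a subset of $\{0,1\}^h$, where $h=\lceil\log_2|U|\rceil$. Let $q$ be the least prime at least $\max\{|\Sigma|,h/\delta\}$, and regard $\Sigma$ as a subset of $\mathbb F=\mathbb F_q$. A *tag* is a pair $(r,c)\in\mathbb F^h\times\mathbb F$.

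Let $W=\lceil\log_2q^{h+1}\rceil$, and consider words of length $W$ over $4^{1/\delta}$ letters. At most a $2^W4^{-W}=2^{-W}$ fraction of them agree with a given word in more than $\delta W$ places. We can therefore greedily assign words to the tags so that any two agree in at most $\delta W$ places.

Number the pairs (position, letter) from $1$ to $Q=4^{1/\delta}W$ and call them *scales*. Every tag now has $W$ scales, and two tags share at most $\delta W$ of them.

**Blocks and segments.** Put $B=2N/\epsilon^3$ and $\Lambda=B^{Q+1}$. We build directed paths whose edges carry levels.

- A *run* of scale $s$ consists of $B^s/\epsilon^2$ edges of one level.
- A *wave* of scale $s$ consists of $2N$ runs with levels $1,2,\dots,N,N,\dots,2,1$. It has $\epsilon B^{s+1}$ edges.
- A *block* of scale $s$ repeats this wave until it has $\Lambda$ edges. Its two ends are *terminals*.
- The *segment* of a tag consists of one block for each of its $W$ scales, in increasing order.

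An edge $\eta$ has the capacity $\kappa(\eta)$ of its level and has length $\kappa(\eta)/2\ge1/6$. All blocks have the same length $\bar\kappa\Lambda/2$.

**Networks.** Fix a constraint $k=(u,v)$. For $r\in\mathbb F^j$ and *claims* $c,c'\in\mathbb F$, define a network $H(r,c,c')$ with a source and a sink.

- If $j=h$ and $c=c'$, it is the segment of the tag $(r,c)$. If $j=h$ and $c\ne c'$, it has no edges.
- If $j<h$, then for each $(\omega,\omega')\in\mathbb F^2$ connect fresh copies of
$$H\big(rx,\ c+\omega(x-u_{j+1}),\ c'+\omega'(x-v_{j+1})\big),\qquad x=0,\dots,q-1,$$
in series. Connect the $q^2$ results in parallel.

The network of $k$ is the parallel composition of $H(\emptyset,c,c')$ over $(c,c')\in\Pi_k$. A *route* is a simple path from its source to its sink, ignoring directions. Delete everything that lies on no route.

A route uses one branch of a parallel composition and passes through the parts of a series composition in order. Hence it follows all edge directions and crosses one segment for each $r\in\mathbb F^h$, in lexicographic order. We call its pair $(c,c')\in\Pi_k$ its *initial claims* for $u$ and $v$.

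**Lemma 3.**

(a) *Extend a labeling $f$ by zero to $\{0,1\}^h$, and let $\hat f$ be its multilinear extension to $\mathbb F^h$. If $f$ satisfies $k$, then the network of $k$ has a route with tags $(r,\hat f(r))$, $r\in\mathbb F^h$.*

(b) *Take two routes, possibly in different networks, with different initial claims for the same $u\in U$. They share at most $\delta q^h$ tags.*

*Proof.* (a) At a prefix $r\in\mathbb F^j$, use the claim $\hat f(r,u_{j+1},\dots,u_h)$ for $u$, and likewise for $v$. Suitable $\omega,\omega'$ exist because $\hat f$ is affine in each coordinate. At $j=h$ both claims equal $\hat f(r)$.

(b) Suppose the two claims for $u$ differ at a prefix $r\in\mathbb F^j$. The claims at $rx$ are affine functions of $x$ that differ at $x=u_{j+1}$, so they agree for at most one $x$. For uniform $r\in\mathbb F^h$, the final claims therefore agree with probability at most $h/q\le\delta$. ∎

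By (a), every network has a route. Identify its source and sink to form a strongly connected *ring*. Give each vertex $x$ the capacity $\kappa(x)$ of the edges entering it. Terminals have capacity $1$.

Adjacent edges differ by at most one level. Consequently:

> $(*)$ A walk that meets two capacities differing by more than $\epsilon$, on vertices or edges, traverses an entire run. If it starts at a vertex $x$ and reaches a capacity above $\kappa(x)+\epsilon$, it traverses an entire run of the block containing $x$.

**Aspects.** There is one aspect for each of the $D$ constraints. Put $b=1/\epsilon$. A sub-configuration of aspect $k$ is a tuple $(x;y_1,\dots,y_b)$, where $x$ is a vertex of ring $k$ and the *keys* $y_j$ lie in $\{1,\dots,\epsilon^{-3}\}$. For each ring edge from $x$ to $x'$ and all choices of keys, join
$$(x;y_1,\dots,y_b)\quad\text{and}\quad(x';y_0,y_1,\dots,y_{b-1})$$
by an undirected edge of the same length. The resulting graph is connected. Let $m_k$ be its shortest-path metric divided by $D$, and let $m_0=\epsilon$.

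**Attacks.** Each aspect is subject to the following attacks.

- The *timed attack* has attacking time $\kappa(x)$ and loss rate $1$.
- For each key $y$, a *key attack* has attacking time $0$ if $y_1=y$ and $\infty$ otherwise. Its loss rate is $\epsilon^{-2}$.

For part 1 of the theorem take $\mathcal T=\{1\}$. For part 2 take $\mathcal T=\{\kappa_1,\dots,\kappa_N\}$.

For fixed $\epsilon$ we have $q=O(h)$ and $Q=O(h\log h)$. A ring has at most $|\Sigma|^2q^{3h}W\Lambda=2^{O(h\log h)}$ edges. An instance of size $n$ is thus transformed in time $n^{O(\log\log n)}$.

### 5.3 Yes Instances

**Lemma 4.** *In a Yes instance, $\mathrm{OPT}\le1-1/e+3\epsilon$ in part 1 and $\mathrm{OPT}\le1/2+3\epsilon$ in part 2.*

*Proof.* Lemma 3(a) gives every aspect a route with the same sequence of tags, and hence the same sequence of capacities. In each period, let all aspects advance one edge along these routes and draw a fresh uniform first key. This is a stationary strategy.

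If the edges have capacity $\kappa$, migration costs at most $\epsilon+\kappa/2$, and a key attack causes loss at most $\epsilon$. With $\tau=1$, a timed attack causes loss $1-\kappa$, so
$$z\le2\epsilon+1-\bar\kappa/2\le1-1/e+3\epsilon.$$
With $\tau=\kappa$, it causes no loss, so $z\le(2\epsilon+\bar\kappa/2)/\bar\kappa\le1/2+3\epsilon$. ∎

### 5.4 No Instances

Fix any strategy for a No instance. Run its stationary chain $X_0,X_1,\dots$ for $T=q^hW\Lambda/\epsilon$ periods, where period $t$ takes $X_t$ to $X_{t+1}$. Define
$$g_t=\big(\tau_{X_t}-\lambda(X_t)\big)^+\in[0,1].$$
We will show that the expected migration cost is almost as large as $\mathbb E g_t$.

Consider one aspect $k$. Let $x_t$ be its ring vertex in $X_t$, and let $d_t=D\,m_k(X_t^k,X_{t+1}^k)$. The timed attack and the key attacks imply
$$\mathbb E[\kappa(x_{t+1})\mid X_t]\ge g_t, \tag{3}$$
$$\Pr(\text{the next first key is }y\mid X_t)\le\epsilon^2\quad\text{for every }y,\text{ whenever }g_t>0. \tag{4}$$

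Choose a shortest path for each move, project it to the ring, and stamp its edges with the period $t$. Concatenate these paths. Unroll the ring into an infinite series of copies of the network, so that we obtain a walk in this series.

Call period $t$ *reckless* if $g_t>\kappa(x_t)+2\epsilon$. In that case $x_t$ is interior to a block of some scale $s$, and we set $\chi_t=B^s$. Otherwise we set $\chi_t=0$.

Call period $t$ *regular* if it is not reckless, its path has fewer than $b$ edges, and at least one of them is traversed forward. In a regular period, the first forward traversal, of an edge $\eta$, *earns* $\min\{g_t,\kappa(\eta)\}$. All other traversals earn nothing. The *profit* of a subwalk is its earnings minus its length.

**Lemma 5.** *We have $\mathbb E\chi_t\le6\epsilon\,\mathbb Ed_t$. The expected earning of period $t$ is at least $\mathbb Eg_t-4\epsilon-12\epsilon\,\mathbb Ed_t$.*

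*Proof.* Whether $t$ is reckless is determined by $X_t$. If it is, then (3) gives $\kappa(x_{t+1})>\kappa(x_t)+\epsilon$ with conditional probability at least $\epsilon$. By $(*)$, this event forces $d_t\ge B^s/(6\epsilon^2)$. This proves the first claim.

By $(*)$, a regular period earns at least $g_t-3\epsilon$. A period with $g_t>0$ can fail to be regular in three ways.

- It is reckless. This has probability at most $\mathbb E\chi_t\le6\epsilon\,\mathbb Ed_t$.
- Its path has at least $b$ edges. Then $d_t\ge b/6$, so this has probability at most $6\epsilon\,\mathbb Ed_t$.
- Its path has fewer than $b$ edges and none is forward. Then the new first key is one of the $b$ old keys. By (4), this has probability at most $b\epsilon^2=\epsilon$.

Since $g_t\le1$, the second claim follows. ∎

All routes through a given subnetwork have equal length. The unrolled ring therefore has a *height* function that increases along each edge by its length. A forward traversal earns at most twice its length, so
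$$\text{the profit of a subwalk is at most its gain in height.} \tag{5}$$
In particular, closed subwalks have profit at most zero.

We next show that a block yields substantial profit only if $g$ fluctuates at the scale of that block. An *$s$-window* is a time interval $[jB^s,(j+1)B^s)$ with $j$ an integer. Let $G_s(t)$ be the maximum of $g$ over the $s$-window containing $t$. Period $t$ *resonates* with scale $s$ if $G_{s+1}(t)>G_s(t)+\epsilon$. Since $G_s(t)\in[0,1]$ is nondecreasing in $s$, each period resonates with at most $1/\epsilon$ scales.

A *crossing* of a block is a subwalk that goes from its first terminal to its last without leaving it.

**Lemma 6.** *Consider a crossing of a block of scale $s$ with $\ell$ edge traversals, first stamp $t'$ and last stamp $t''$. Suppose that $J$ periods in $[t',t'']$ resonate with $s$. Then its profit is at most*
$$J+\sum_{t'<t<t''}\chi_t+8\epsilon\ell+\epsilon(t''-t').$$

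*Proof.* Note that $\ell\ge\Lambda$. Discard the earnings of the $J$ resonant periods. Also discard the earnings of every $s$-window in which one of the following occurs:

- the window contains $t'$ or $t''$;
- it contains a reckless period strictly between $t'$ and $t''$;
- the crossing traverses at least $B^s/\epsilon^2$ edges in it.

A window earns at most $B^s$. The total discarded is therefore at most
$$J+2B^s+\sum_{t'<t<t''}\chi_t+\epsilon^2\ell\ \le\ J+\sum_{t'<t<t''}\chi_t+2\epsilon\ell .$$

Suppose an edge $\eta$ keeps its earning from period $t$. By $(*)$, every period $t_1$ in the same $s$-window has $g_{t_1}\le\kappa(x_{t_1})+2\epsilon\le\kappa(\eta)+3\epsilon$. Since $t$ does not resonate with $s$, it follows that $\kappa(\eta)\ge G_{s+1}(t)-4\epsilon$.

Cut the crossing into pieces according to the $(s+1)$-windows of its stamps. In one piece, let $G$ be the common value of $G_{s+1}$. A forward traversal of $\eta$ now earns at most
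$$w(\eta)=\min\{G,\kappa(\eta)\}\cdot\mathbf 1[\kappa(\eta)\ge G-4\epsilon].$$
Credit every forward traversal with this amount. A forward and a backward traversal of the same edge then have total profit at most zero, so we may cancel such pairs. Since the block is a path, what remains is a single pass over consecutive edges. A backward pass has profit at most zero.

In a forward pass, any $\epsilon B^{s+1}$ consecutive edges contain all levels equally often. By (2) with $g=G-4\epsilon$, their mean credit is at most $\alpha+4\epsilon$, and their mean length is at least $\alpha$. The piece thus has profit at most $4\epsilon$ per traversal, plus $\epsilon B^{s+1}$ for leftover edges.

There are at most $(t''-t')/B^{s+1}+2$ pieces, and $B^{s+1}\le\ell$. Their total profit is at most $6\epsilon\ell+\epsilon(t''-t')$. Adding back the discarded earnings proves the lemma. ∎

The next lemma uses the fact that all aspects share the sequence $g$.

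**Lemma 7.** *For every realization of the chain, all but an $\epsilon$ fraction of the aspects have a walk with profit at most $\sum_{t<T}\chi_t+O(\epsilon)(T+\ell)$, where $\ell$ is the number of edge traversals in that walk.*

*Proof.* **Step 1: few tags are heard.** Define $q^h$ *frames*
$$[\,jW\Lambda/\epsilon,\ (j+2)W\Lambda/\epsilon\,)\cap[0,T),\qquad 0\le j<q^h.$$
A scale is *loud* in a frame if at least $\epsilon\Lambda$ periods of the frame resonate with it. Each period resonates with at most $1/\epsilon$ scales, so a frame has at most $2W/\epsilon^3$ loud scales.

A tag is *heard* if there is a frame in which at least $\epsilon W$ of its scales are loud. By Lemma 2, each frame accounts for fewer than $4/\epsilon^4$ tags. Hence at most $4q^h/\epsilon^4$ tags are heard.

**Step 2: few aspects can use them.** Call a route *rich* if at least $\epsilon q^h$ of its tags are heard. For $u\in U$, list all initial claims for $u$ made by rich routes, and choose one such route for each claim. Apply Lemma 2 to the tag sets of these routes, with $q^h$ in place of $W$ and $C=4/\epsilon^4$. By Lemma 3(b), the list has fewer than $8/\epsilon^5$ entries.

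Label each $u$ by a uniform entry of its list, or arbitrarily if the list is empty. A constraint whose network has a rich route is satisfied with probability at least $\epsilon^{10}/64$. In a No instance, the fraction of such constraints is therefore at most $64\epsilon^2\le\epsilon$. Fix an aspect with no rich route.

**Step 3: extracting routes from the walk.** Call the vertices shared by consecutive copies of the network *junctions*. One copy has height at most $q^hW\Lambda/2=\epsilon T/2$. If the walk gains at most $\epsilon T$ in height, we are done by (5).

Otherwise it visits the lowest junction at or above its starting height, and later the highest junction at or below its final height. By (5), the parts before and after these two visits have total profit at most $\epsilon T$.

Decompose the middle part as follows. From the current terminal, skip to the last visit to it. Then follow the walk until it first reaches another terminal, and repeat. The skipped subwalks are closed and have profit at most zero. Each remaining subwalk stays in one block. These blocks form a simple path between the two junctions, which is a concatenation of routes. The remaining subwalks are therefore crossings, and there are at most $\ell/\Lambda$ of them. By (5), each has profit at most $\Lambda$.

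**Step 4: summing over the crossings.** Sort the crossings into four groups.

1. Crossings in segments with a heard tag. No route is rich, so these form at most an $\epsilon$ fraction and contribute at most $\epsilon\ell$.
2. Crossings in segments whose first and last stamps differ by at least $W\Lambda/\epsilon$. There are at most $\epsilon T/(W\Lambda)$ such segments, and they contribute at most $\epsilon T$.
3. Every other segment is crossed within a single frame, and its tag is not heard. Fewer than $\epsilon W$ of its blocks have a scale that is loud in that frame. These blocks contribute at most $\epsilon\ell$ in total.
4. Every remaining crossing has $J<\epsilon\Lambda$ in Lemma 6. Together they contribute at most $\sum_{t<T}\chi_t+9\epsilon\ell+\epsilon T$.

Adding these bounds proves the lemma. ∎

*Proof of Theorem 3.* Let $\bar d$ be the average of $\mathbb Ed_t$ over the aspects. The expected migration cost per period is $m_0+\bar d$.

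Every walk has profit at most $T$, and $\ell\le6\sum_{t<T}d_t$. By Lemma 7 and the first claim of Lemma 5, the expected profit averaged over the aspects is at most $O(\epsilon)T(1+\bar d)$. By the second claim of Lemma 5 and stationarity, it is at least $T(\mathbb Eg_0-4\epsilon-12\epsilon\bar d-\bar d)$. Therefore
$$\mathbb E\tau_{X_0}-\mathbb E\lambda(X_0)\le\mathbb Eg_0\le\bar d+O(\epsilon)(1+\bar d).$$

All periods lie in $[1/3,1]$. If $\bar d\ge1$, then $z\ge1$. Otherwise the last display gives $z\ge1-O(\epsilon)$. Thus $\mathrm{OPT}\ge1-O(\epsilon)$ in a No instance, in both parts of the theorem.

By Lemma 4, the gap between No and Yes instances tends to $e/(e-1)$ in part 1 and to $2$ in part 2 as $\epsilon\to0$. A polynomial-time algorithm with a smaller constant ratio would therefore decide an NP-hard problem in time $n^{O(\log\log n)}$. ∎

## 6 Conclusions

With additive metric migration costs, the Markov Stackelberg model can be approximated within a small constant without listing its configurations. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, the best constant is $e/(e-1)$ for zero-sum spatial decisions and $2$ for joint spatial-temporal decisions. Both algorithms keep the defending period and the bound on the attacker's reward constant over time. Varying them in step with many aspects can lower the cost by exactly these factors, and even detecting that opportunity is intractable.

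Three questions remain open:

- Can the complexity assumption be weakened to $\mathrm P\ne\mathrm{NP}$?
- With a fixed period and a fixed number of general-sum types, where in $[e/(e-1),2]$ does the threshold lie?
- What is the threshold when periods vary and migration costs are asymmetric?
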